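# Multi-Resource Allocation with Unknown Concave Returns and Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager repeatedly divides $D$ resources among $K$ jobs and sees which jobs complete. For a stationary linear model with a cut-off, learning is known to become very fast when resources are plentiful. We show that this phenomenon needs only concavity. Each job may have its own unknown concave success probability, which an adversary may change at every step. We give a polynomial-time algorithm that never exceeds the budget and has regret
$$\tilde O\Big(D^{9/2}\sqrt{K\min\{G^*,F^*\}}+D^9K\Big),$$
where $G^*$ and $F^*$ count the completions and failures of the best fixed allocation. For fixed $D$ this is optimal up to logarithmic factors, from the resource-scant regime to the resource-laden one. In particular, the regret per job is poly-logarithmic whenever the budget suffices for all jobs. We also show that the gap-dependent logarithmic rates of the linear model do not extend to concave returns.

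## 1 INTRODUCTION

A learner holds one unit of each of $D$ resources and divides them among $K$ jobs in each of $n$ time-steps. Job $k$ receives a bundle $M_{k,t}\in[0,1]^D$, and the bundles must satisfy
$$\sum_{k=1}^K M_{k,t}\le \mathbf 1$$
coordinate-wise. The job then completes with probability $\beta_{k,t}(M_{k,t})$. The learner sees which jobs completed, and knows only that the functions $\beta_{k,t}$ are concave.

Lattimore et al. (2014) introduced this problem with $D=1$ and $\beta_{k,t}(x)=\min\{1,x/\nu_k\}$. They proved an $\Omega(\sqrt{nK})$ lower bound when the resource is scarce, and a gap-free $O(K\log^2 n)$ upper bound when it suffices for all jobs. Dagan and Crammer (2018) removed one logarithm, and Lattimore et al. (2015) treated several resources with a cut-off linear response. These analyses rest on the parametric form, which lets samples at one allocation predict the outcome at all others. The form is restrictive. It makes resources perfect substitutes, whereas a process needs both memory and processor time, and it does not let workloads change. One would like to know whether fast learning survives without it.

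Our main contribution is to show that it does, and to determine the minimax regret up to factors polynomial in $D$ and $\log(nK)$. The governing quantity is $\sqrt{K\min\{G^*,F^*\}}+K$. No smoothness, monotonicity or stationarity is assumed, and the algorithm need not know the regime.

There are two obstacles. First, a single job is already a $D$-dimensional convex bandit. Newton and kernel methods for that problem concentrate their samples in a shrinking region and occasionally restart. With many jobs we cannot afford to restart all of them because one has moved. Second, the budget is hard. Exploring one job takes resources from the others, which may tolerate only tiny perturbations, each in different directions. We give a restart rule under which each job pays for its own restart. We then show that whenever feasible exploration is impossible, some job can cheaply borrow curvature from the rest.

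The best earlier guarantee we know of in this generality comes from treating the total reward as one convex bandit, with dimension $d=KD$ and range $K$. The $d^{3/2}\sqrt n$ rate of Bakhtiari et al. (2026) then gives $\tilde O(K^{5/2}D^{3/2}\sqrt n)$ in every regime. We obtain the optimal power of $K$ and the fast rates, at the price of a larger power of $D$.

Other work on allocation assumes more or obtains slower rates. Fontaine et al. (2020) observe noisy gradients. Guo et al. (2022) and Montanari et al. (2026) use parametric models, and Zuo and Joe-Wong (2021) obtain regret of order $n^{2/3}$ by discretising. Bachoc et al. (2025) take the curves to be known and learn the values of the jobs. They also show that unknown step curves force linear regret, so some shape assumption is needed.

Several of our tools are borrowed. Each job runs the online Newton step (Hazan et al., 2007) on a smoothed surrogate that goes back to Bubeck et al. (2017), in the Gaussian form used by Lattimore and György (2023) and Fokkema et al. (2024). Restarting when the regret is negative appears in Hazan and Li (2016), Bubeck et al. (2017), Suggala et al. (2021) and Fokkema et al. (2024). Subtracting the previous observation is the residual feedback of Zhang et al. (2022). Coordination by prices is classical (Arrow and Hurwicz, 1960).

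## 2 PRELIMINARIES

At the start of time-step $t$ the environment picks continuous concave functions $\beta_{k,t}:[0,1]^D\to[0,1]$, which may depend on the past. The learner picks a feasible allocation and observes $X_{k,t}\in\{0,1\}$ with conditional mean $\beta_{k,t}(M_{k,t})$. Outcomes of different jobs may be dependent. Maximising over fixed feasible allocations $y$, define
$$G^*=\max_y\ \mathbb E\sum_{t,k}\beta_{k,t}(y_k),\qquad F^*=nK-G^*,\qquad R_n=G^*-\mathbb E\sum_{t,k}X_{k,t}.$$
The number of *switches* is $V_n=\sum_{t,k}(X_{k,t}-X_{k,t-1})^2$, where $X_{k,0}=0$. Each success or failure takes part in at most two switches, so
$$\mathbb EV_n\le\min\{2(G^*-R_n),\ K+2(F^*+R_n)\}.\tag{1}$$

For the upper bound we add an idle job that never completes and receives all unused resources. This leaves $G^*$, $V_n$ and $R_n$ unchanged, and we do not count it in $F^*$. We may therefore assume that $K\ge2$ and that allocations sum to exactly $\mathbf 1$.

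We write $\|x\|_A^2=x^\top Ax$, and $\|\cdot\|$ for the Euclidean or operator norm. The symbol $\mathbb E_t$ denotes expectation given the past and the functions $\beta_{k,t}$. For a large absolute constant $C_0$, set
$$L=C_0\log(nKD),\qquad \varepsilon=\frac1{2nK^2},\qquad \alpha=DL^3,$$
$$\kappa=2\sqrt D\,\alpha,\qquad \rho=\kappa DL^3,\qquad \lambda=\frac1{\kappa\rho L}.$$
Let $\mathcal C=[\varepsilon,1-\varepsilon]^D$ and $\delta=e^{-L/6}$.

A quantity is *polynomial* if its norm is bounded by a fixed polynomial in $n,K,D,L$ that does not depend on $C_0$. It is *negligible* if it is $\delta$ times a polynomial quantity. We take $C_0$ so large that each of the finitely many polynomials that occur is below $\delta^{-1/2}$, and that $L$ exceeds any absolute constant we need.

## 3 OVERVIEW OF ALGORITHM

Each job is represented by an *agent*. Its state consists of a desired bundle $\mu\in\mathbb R^D$, a positive definite matrix $A$ and a quadratic function $Q$. The matrix $\Sigma=A^{-1}$ describes how far the job can be perturbed, while $Q$ remembers where curvature was found.

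A fresh agent has $\mu=\mathbf 1/K$, $A=I$ and $Q(y)=\|y-\mu\|^2$. An *update* $(g,H,\theta)$ consists of a gradient $g$, a symmetric matrix $H$ and a *charge* $\theta\ge0$. It performs, in this order,
$$Q(y)\leftarrow Q(y)+(y-\mu)^\top H(y-\mu),\qquad A\leftarrow A+H,\qquad \mu\leftarrow\mu-A^{-1}g .$$
The lifetime of an agent is an *epoch*. After each update the agent is replaced by a fresh one if any of the following holds:

- **(R1)** $Q(\mu)>\rho^2$.
- **(R2)** $\operatorname{tr}A>(80D\rho/\varepsilon)^2$.
- **(R3)** The charges in this epoch total more than $\rho/200$.
- **(R4)** The squared residuals $Z_{k,t}^2$ in this epoch (see Algorithm 1) total at least $D/\eta^2$, where $\eta$ is the current learning rate.

Rule (R1) fires when the agent has moved far from where it found curvature. We will see that it has then outperformed every fixed bundle by enough to pay for the restart.

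To explore, we need perturbations that sum to zero and have covariance comparable to $\Sigma_k$ for each job $k$. The next lemma, proved in Section 7, either supplies them or identifies a job that is much more flexible in some directions than all the others together.

**Lemma 1.** *Given positive definite $\Sigma_1,\dots,\Sigma_K$, one can find one of the following.*

*(a) A centred Gaussian vector $(\xi_1,\dots,\xi_K)$ with $\sum_k\xi_k=0$, whose marginal covariances satisfy $\Sigma_k/\kappa^2\preceq\Gamma_k\preceq\Sigma_k$.*

*(b) A job $k$ and an orthogonal projection $P\ne0$ with*
$$\sum_{j\ne k}\big\|P\Sigma_k^{-1/2}\Sigma_j^{1/2}\big\|\le \frac{L\operatorname{rank}P}{\alpha}.$$

In case (b), a feasible allocation that is far from $\mu_k$ in these directions must also be far from the other agents' bundles. Job $k$ may therefore act as if it had found curvature, provided the others are charged for it.

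---

**Algorithm 1** Allocation with borrowed curvature

Set $\eta=1$ and make all agents fresh. For $t=1,\dots,n$:

1. Repeatedly perform the first applicable *internal step* below, until none applies.
   - **Boundary step.** Suppose some job $k$ and some defining inequality $\langle a,y\rangle\ge b$ of $\mathcal C$ have $\langle a,\mu_k\rangle-b<L\|a\|_{\Sigma_k}$. Put $w=a/\|a\|_{\Sigma_k}$ and update $k$ with $\big(-w,\ ww^\top/(48\rho),\ 0\big)$.
   - **Price step.** Suppose $z=\sum_k\mu_k-\mathbf 1\neq0$. Put $S=\sum_k\Sigma_k$, $\tau=\min\{1,1/\|z\|_{S^{-1}}\}$ and $\pi=\tau S^{-1}z$. Update every job with $(\pi,0,0)$.
   - **Loan step.** Suppose Lemma 1 returns (b). Put $\theta_j=12\rho\|PA_k^{1/2}A_j^{-1/2}\|$. Update each $j\ne k$ with $(0,0,\theta_j)$, and update $k$ with $\big(0,\ A_k^{1/2}PA_k^{1/2}/4,\ 0\big)$.
2. Sample $\xi$ from Lemma 1(a). *Accept* it if $\mu_k\pm\xi_k\in\mathcal C$ and $\|\xi_k\|^2_{\Gamma_k^{-1}}\le DL$ for all $k$. Allocate $M_{k,t}=\mu_k+\xi_k$ if it is accepted, and $M_{k,t}=\mu_k$ otherwise.
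3. **Data update.** Put $Z_{k,t}=(X_{k,t-1}-X_{k,t})\mathbb 1\{\text{accepted}\}$. Update each job $k$ with $\theta=0$ and
$$g=\eta Z_{k,t}\Gamma_k^{-1}\xi_k,\qquad H=\frac{\eta\lambda}{6}Z_{k,t}\big(\Gamma_k^{-1}\xi_k\xi_k^\top\Gamma_k^{-1}-\Gamma_k^{-1}\big).$$
4. If the sum of all $Z_{k,s}^2$ since $\eta$ was last set is at least $KD/\eta^2$, start a new *phase*: halve $\eta$ and make all agents fresh.

If a time-step needs more than $e^L$ internal steps, give up and allocate $\mathbf 1/K$ to each job from then on.

---

**Remark 2.** Every allocation is feasible. Each internal step requires linear algebra and at most $2D$ semidefinite programs, solved to within a factor of two. Since $e^L=(nKD)^{C_0}$, the running time is polynomial in the real-arithmetic model. The algorithm gives up with probability at most $\delta$ (Section 6).

## 4 UPPER BOUNDS ON THE REGRET

The regret depends on how plentiful the resources are. We describe four cases, suppressing powers of $D$ and $L$ and assuming $n\ge K$.

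**Case 1: Budget for few jobs.** If $G^*=O(n)$, the regret is of order $\sqrt{nK}$. This matches the lower bound that Lattimore et al. (2014) proved for linear curves.

**Case 2: Budget for all jobs.** If some fixed allocation always completes every job, then $F^*=0$. The regret is of order $K$, with only logarithmic dependence on $n$.

**Case 3: Budget for almost all jobs.** If that allocation fails $F^*$ times, because of a shortfall or adversarial interference, the regret is of order $\sqrt{KF^*}+K$.

**Case 4: General case.** The regret is never worse than order $K\sqrt n$.

All four follow from one theorem.

**Theorem 3.** *There is an absolute constant $C$ such that Algorithm 1 satisfies*
$$R_n\le CL^{12}\Big(D^{9/2}\sqrt{K\,\mathbb EV_n}+D^5K\Big)\tag{2}$$
*and*
$$R_n\le C\Big(L^{12}D^{9/2}\sqrt{K\min\{G^*,F^*\}}+L^{24}D^9K\Big).\tag{3}$$

**Remark 4.** Suppose the budget need only hold in conditional expectation at each time-step. Then one can omit the loan steps, draw $\xi_k\sim\mathcal N(0,\Sigma_k)$ independently and set $\kappa=1$. The same proof gives $R_n\le CL^6(D^{3/2}\sqrt{K\,\mathbb EV_n}+D^2K)$.

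The proof has two parts. Section 5 studies one epoch of one agent. Section 6 adds up the epochs and shows that the internal steps are affordable. The logarithmic factors are generous, which lets us avoid tracking most constants.

## 5 ESTIMATION

An update made in state $(\mu,A)$ is *admissible* if
$$\|g\|_{A^{-1}}\le\rho/10,\qquad -A/4\preceq H\preceq A/4,\qquad\theta\le\rho/300 .$$
A *companion* of the update is a matrix $0\preceq\bar H\preceq A/4$ together with a convex function $\psi:\mathbb R^D\to\mathbb R$ such that
$$\|y-\mu\|_{\bar H}^2\le\psi(y)\le9\|y-\mu\|^2_{\bar H}\quad\text{whenever }\|y-\mu\|_A\le24\rho.\tag{4}$$
Companions appear only in the analysis. Here $\bar H$ is the curvature that $H$ estimates, and $\psi(y)$ is the penalty this curvature imposes on a fixed bundle $y$. Internal steps will have $\bar H=H$. We begin with data updates.

Whenever the algorithm samples, no boundary step applies, so $\mu_k\in\mathcal C$ and $\operatorname{tr}\Sigma_k\le D$. Rule (R2) bounds $A_k$, and $1/\eta\le2\sqrt n$. Hence $\mu_k$, $A_k^{\pm1}$, $\Gamma_k^{\pm1}$ and $1/\eta$ are polynomial at sampling times, on every sample path.

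Fix $k,t$ and drop these indices. The loss $1-\beta$ is convex with values in $[0,1]$, so it is $1/\varepsilon$-Lipschitz on $\mathcal C$. It therefore extends from $\mathcal C$ to a convex $1/\varepsilon$-Lipschitz function on $\mathbb R^D$. Convolve this extension with a smooth probability density supported in the ball of radius $\delta$, add $\delta\|x\|^2/2$, and call the result $f$. On $\mathcal C$, the difference between $f$ and $1-\beta$ is negligible. With $\xi\sim\mathcal N(0,\Gamma)$, define
$$\bar f(z)=\mathbb Ef(z+\xi),\qquad\bar g=\eta\nabla\bar f(\mu),\qquad\bar H=\frac{\eta\lambda}6\nabla^2\bar f(\mu),$$
$$\psi(y)=\frac\eta\lambda\Big(\bar f\big(\mu+\lambda(y-\mu)\big)-\bar f(\mu)\Big)-\langle\bar g,y-\mu\rangle .$$

**Lemma 5.** *Every data update has the following properties.*

1. *The quantities $\mathbb E_tg-\bar g$, $\ \mathbb E_tH-\bar H$ and $\mathbb E_t[1-X_{k,t}]-\bar f(\mu)$ are negligible.*
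2. *It is admissible, $\|g\|_{A^{-1}}^2\le\eta^2\kappa^2DL\,Z^2$, and $(\bar H,\psi)$ is a companion.*
3. *For all $y\in\mathbb R^D$,*
$$\eta\big(\bar f(\mu)-f(y)\big)\le\langle\bar g,\mu-y\rangle-\psi(y)+\frac{24}\lambda\operatorname{tr}(A^{-1}\bar H).$$

*Proof.* For any constant $c$, Gaussian integration by parts gives
$$\nabla\bar f(\mu)=\mathbb E\big[(f(\mu+\xi)-c)\Gamma^{-1}\xi\big],$$
$$\nabla^2\bar f(\mu)=\mathbb E\big[(f(\mu+\xi)-c)(\Gamma^{-1}\xi\xi^\top\Gamma^{-1}-\Gamma^{-1})\big].$$
Take $c=1-X_{k,t-1}$. Given an accepted sample, $Z$ has mean $1-\beta(\mu+\xi)-c$, which is negligibly far from $f(\mu+\xi)-c$. Gaussian and chi-squared tail bounds show that rejection has probability at most $K(2De^{-L^2/2}+e^{-L/3})\le3KD\delta^2$. The integrands have polynomial second moments, so the first claim follows from Cauchy–Schwarz.

Since $\Gamma^{-1}\preceq\kappa^2A$, acceptance gives the stated bound on $g$. It also gives $\|A^{-1/2}HA^{-1/2}\|\le\lambda\kappa^2DL=L^{-3}$. Thus the update is admissible, and $0\preceq\bar H\preceq A/4$ by convexity and the first claim.

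For a unit vector $u$, let $\varphi=u^\top\nabla^2f\,u$. Under any Gaussian with covariance at least $\Gamma$, integration by parts shows that the mean of $\varphi$ lies in $[\delta,\ \delta+\|\Gamma^{-1}\|^{1/2}/\varepsilon]$. The endpoints are within a factor $e^L$, so Lemma 12 in the Appendix applies. It yields
$$\tfrac13\nabla^2\bar f(\mu)\preceq\nabla^2\bar f(z)\preceq3\nabla^2\bar f(\mu)\quad\text{whenever }\|z-\mu\|_{\Gamma^{-1}}\le24/L .$$
If $\|y-\mu\|_A\le24\rho$, then $\|\lambda(y-\mu)\|_{\Gamma^{-1}}\le24/L$, and Taylor's theorem gives (4). The function $\psi$ is convex because $\bar f$ is.

For the last claim let $q(s)=\mathbb Ef(\mu+s\xi)$ and $s_0=1/(1-\lambda)$. For $s\in[1,s_0]$, integration by parts and Lemma 12 give
$$q'(s)=s\operatorname{tr}\big(\Gamma\,\mathbb E\nabla^2f(\mu+s\xi)\big)\le4\operatorname{tr}\big(\Gamma\nabla^2\bar f(\mu)\big).$$
Therefore
$$\bar f\big(\mu+\lambda(y-\mu)\big)\overset{(a)}\le(1-\lambda)q(s_0)+\lambda f(y)\overset{(b)}\le(1-\lambda)\bar f(\mu)+4\lambda\operatorname{tr}\big(\Gamma\nabla^2\bar f(\mu)\big)+\lambda f(y),$$
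where (a) is convexity of $f$ between $\mu+s_0\xi$ and $y$, and (b) integrates the bound on $q'$. Multiply by $\eta/\lambda$, rearrange, and use $\Gamma\preceq A^{-1}$. ∎

Now consider an epoch, or an initial part of one. Number its states $1,\dots,J$, with the last taken before any replacement. Update $i$ is made in state $i$. Put $r_i(y)=\|y-\mu_i\|_{A_i}$ and
$$\bar A_i=I+\sum_{s<i}\bar H_s,\qquad\bar Q_i(y)=\|y-\mu_1\|^2+\sum_{s<i}\|y-\mu_s\|_{\bar H_s}^2 .$$
The epoch is *accurate* if, for all $2\le i\le J$ and $y\in\mathbb R^D$,
$$|Q_i(y)-\bar Q_i(y)|\le\frac1{1000}\Big(\rho^2+\max_{s<i}r_s(y)^2\Big).\tag{5}$$

**Theorem 6.** *With probability at least $1-\delta$, every epoch is accurate.*

*Proof.* Only data updates contribute to $Q_i-\bar Q_i$, so in this proof we index by time-steps. Fix a job and a time $t_0$. Sums below run over the times from $t_0$ up to an arbitrary later time, restricted to the epoch in which the sample at $t_0$ is drawn. Membership of that epoch is predictable, and $\eta$ is constant on it.

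For a unit vector $v=(v',v_0)\in\mathbb R^{D+1}$, write $d_t=v'-v_0\mu_t$. Then
$$d_t^\top H_td_t=\frac{\eta\lambda}6\|d_t\|^2_{\Gamma_t^{-1}}Z_t\chi_t,$$
where $\chi_t+1$ is conditionally chi-squared with one degree of freedom. For a power of two $m\in[\delta,1/\delta]$ and either sign, let
$$x_t=\pm\frac\eta L\,a_tZ_t\chi_t,\qquad a_t=\frac{\|d_t\|^2_{\Gamma_t^{-1}}}{\kappa^2m}\,\mathbb 1\{\|d_t\|_{A_t}^2\le m\}\in[0,1].$$
Use $e^x\le1+x+x^2e^{|x|}$ and split according to whether $|\chi_t|\le L$. This gives
$$\mathbb E_te^{x_t}\le\exp\big(\mathbb E_tx_t+3\eta^2\mathbb E_tZ_t^2+\delta\big).$$
Also $\mathbb E_te^{-Z_t^2}\le\exp(-\mathbb E_tZ_t^2/2)$. The maximal inequality for non-negative supermartingales now shows that all partial sums satisfy
$$\sum(x_t-\mathbb E_tx_t)\le3\eta^2\sum\mathbb E_tZ_t^2+n\delta+3DL,\qquad\sum\mathbb E_tZ_t^2\le2\sum Z_t^2+2L,$$
except with probabilities $e^{-3DL}$ and $e^{-L}$ respectively. By (R4), $\sum Z_t^2\le D/\eta^2+1$. Hence $\sum(x_t-\mathbb E_tx_t)\le O(DL)$.

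Take a union bound over the job, $t_0$, the sign, at most $L$ values of $m$, and a $\delta$-net of at most $e^{DL}$ unit vectors. The second inequality depends only on the job and $t_0$. The total failure probability is at most $\delta$.

For $v$ in the net, choose the least allowed $m\ge\max_t\|d_t\|_{A_t}^2$. Since $\lambda\kappa^2DL^2=L^{-2}$,
$$\Big|\sum d_t^\top(H_t-\mathbb E_tH_t)d_t\Big|\le O(L^{-2})\big(\max_t\|d_t\|_{A_t}^2+\delta\big).$$
Replacing $\mathbb E_tH_t$ by $\bar H_t$, and the net by the whole sphere, introduces negligible errors. Taking $v$ proportional to $(y,1)$ shows that $|Q_i(y)-\bar Q_i(y)|$ is at most $O(L^{-2})\max_{s<i}r_s(y)^2$ plus a negligible multiple of $1+\|y\|^2$. Finally, $1+\|y\|^2\le2(\rho^2+r_1(y)^2)$, which gives (5). ∎

The rest of this section is deterministic. Define the *excess* of update $i$ against a bundle $y$ by
$$\Delta_i(y)=\langle g_i,\mu_i-y\rangle-\psi_i(y)+\theta_ir_i(y)-\tfrac23\|g_i\|^2_{A_i^{-1}}.$$
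The next theorem shows that an epoch ended by (R1) has negative total excess against every bundle. It makes no reference to other jobs, which is why agents can restart separately.

**Theorem 7.** *Suppose an epoch, or an initial part of one, is accurate and its updates are admissible and have companions. Then for all $y\in[0,1]^D$,*
$$\sum_{i<J}\Delta_i(y)\le D-\frac\rho{40}\big(r_J(y)+\rho\big)+\rho^2\,\mathbb 1\{Q_J(\mu_J)\le\rho^2\}.$$

We first collect some consequences of accuracy.

**Lemma 8.** *Under the same assumptions, for all $i\le J$ and $y\in\mathbb R^D$:*

1. *$|Q_i(y)-\bar Q_i(y)|\le(\bar Q_i(y)+\rho^2)/100$, and $0.99\bar A_i\preceq A_i\preceq1.01\bar A_i$.*
2. *$\bar Q_i(\mu_i)\le2\rho^2$.*
3. *$r_i(y)\le3(r_J(y)+\rho)$.*
4. *$\sum_{i<J}\operatorname{tr}(A_i^{-1}\bar H_i)\le4DL$.*

*Proof.* Since $\bar Q_i$ is a sum of squared seminorms, the triangle inequality gives
$$\Big|\sqrt{\bar Q_i(y)}-\sqrt{\bar Q_i(z)}\Big|\le\|y-z\|_{\bar A_i}\le\sqrt{\bar Q_i(y)}+\sqrt{\bar Q_i(z)}.\tag{6}$$

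The matrix inequality in the first claim follows from the scalar one by sending $y$ to infinity along a ray. We prove the scalar one by induction, the case $i=1$ being trivial. For $s<i$, rule (R1) did not fire in state $s$, so the induction hypothesis gives $\bar Q_s(\mu_s)\le1.03\rho^2$. By (6), $r_s(y)^2\le2.02(\bar Q_i(y)+1.03\rho^2)$. Substituting into (5) completes the induction.

This also proves the second claim for $i<J$. For $i=J>1$, admissibility gives $\|\mu_J-\mu_{J-1}\|_{\bar A_J}\le0.12\rho$. Since $\bar Q_J(\mu_{J-1})=\bar Q_{J-1}(\mu_{J-1})$, inequality (6) gives $\sqrt{\bar Q_J(\mu_J)}\le1.14\rho$.

For the third claim, $\bar A_i$ and $\bar Q_i$ increase with $i$, so (6) gives
$$\|y-\mu_i\|_{\bar A_i}\le\|y-\mu_J\|_{\bar A_J}+\sqrt{\bar Q_J(\mu_J)}+\sqrt{\bar Q_i(\mu_i)}.$$
Now apply the first two claims.

For the fourth, the eigenvalues of $\bar A_i^{-1}\bar H_i$ lie in $[0,1]$, where $x\le2\log(1+x)$. The sum is therefore at most $4\log\det\bar A_J$. By (R2) and admissibility, $\bar A_J$ is polynomial, so $\log\det\bar A_J\le DL$. ∎

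*Proof of Theorem 7.* Write $r=r_J(y)$. Expanding $\|y-\mu_{i+1}\|^2_{A_{i+1}}$ and summing over $i$ gives
$$\sum_{i<J}\langle g_i,\mu_i-y\rangle=T(y)+\frac12\sum_{i<J}\|g_i\|^2_{A_{i+1}^{-1}},\qquad T(y)=\frac{Q_J(y)-r^2}2 .$$
The quadratic terms in $T$ cancel, so $T$ is affine. Consequently
$$\Phi(y)=\|y-\mu_1\|^2+\sum_{i<J}\psi_i(y)-T(y)$$
is convex. We have $A_{i+1}\succeq\frac34A_i$, and the charges total at most $\rho/200+\rho/300=\rho/120$. With Lemma 8(3), this gives for $y\in[0,1]^D$
$$\sum_{i<J}\Delta_i(y)\le D-\Phi(y)+\frac\rho{40}(r+\rho).$$
It remains to prove, for all $y\in\mathbb R^D$, that
$$\Phi(y)\ge\frac\rho{20}(r+\rho)-\rho^2\,\mathbb 1\{Q_J(\mu_J)\le\rho^2\}.\tag{7}$$

Suppose first that $r\le7\rho$. Then $r_i(y)\le24\rho$ for every $i$, so (4) gives $\bar Q_J(y)\le\Phi(y)+T(y)\le9\bar Q_J(y)$. By Lemma 8(1) and 8(2),
$$\Phi(y)\ge0.49\,\bar Q_J(y)+\frac{r^2}2-\frac{\rho^2}{200},\qquad\Phi(\mu_J)\le19\rho^2.\tag{8}$$
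If $Q_J(\mu_J)\le\rho^2$, then (7) follows at once. Otherwise, Lemma 8(1) and (6) give
$$0.98\rho^2\le\bar Q_J(\mu_J)\le2.03\big(\bar Q_J(y)+r^2\big).$$
Then (8) yields $\Phi(y)\ge r^2/4+\rho^2/10\ge\rho(r+\rho)/20$.

Now suppose $r=7\rho s$ with $s>1$, and let $y'=\mu_J+(y-\mu_J)/s$. By (8), $\Phi(y')\ge24\rho^2$. Convexity gives
$$\Phi(y)\ge s\Phi(y')-(s-1)\Phi(\mu_J)\ge5s\rho^2=\tfrac57\rho r,$$
which implies (7). ∎

## 6 PROOF OF THEOREM 3

We compare the algorithm with a slightly perturbed optimal allocation. We bound the total excess from below step by step, and from above epoch by epoch.

Let $y^*$ attain $G^*$. Choose numbers $\sigma_k$ with $\sum_k\sigma_k=0$ and $1/2\le|\sigma_k|\le1$, using pairs $(1,-1)$ and at most one triple $(1,-\frac12,-\frac12)$. Let $U$ be uniform on the $2D$ signed coordinate vectors, and set
$$y_k=(1-2K\varepsilon)y_k^*+\varepsilon(2\cdot\mathbf 1+\sigma_kU).$$
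Then $y_k\in\mathcal C$ and $\sum_ky_k=\mathbf 1$. By concavity, replacing $y^*$ with $y$ loses at most $2nK^2\varepsilon=1$ in total reward. By symmetry of $U$, for any $\mu$ and any $A\succ0$,
$$\mathbb E_U\|y_k-\mu\|_A\ge\frac\varepsilon2\,\mathbb E_U\|U\|_A\ge\frac{\varepsilon}{2D}\sqrt{\operatorname{tr}A}.\tag{9}$$
From now on, the excess of an update of job $k$ is evaluated at $y_k$.

**Lemma 9.** *The updates in internal steps are admissible and have companions with $\bar H=H$. Summed over jobs, the excess is*

1. *at least $-3L$ in a boundary step;*
2. *non-negative in a price step, and at least $1/3$ if $\tau<1$;*
3. *non-negative in a loan step, whose charges total at most $48\rho(L/\alpha)\operatorname{tr}(A_k^{-1}H)$, where $H$ is the matrix in the update of the borrower $k$.*

*Proof.* Let $h(u)=u^2$ for $|u|\le24\rho$, continued along its tangents outside this interval. Then $h$ is convex and even, and $h(u)\le48\rho|u|$. For updates with $H=0$ we take $\psi=0$.

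In a boundary step, put $u=\langle w,y_k-\mu_k\rangle$ and $\psi=h(u)/(48\rho)$. Since $\|w\|_{\Sigma_k}=1$, the update is admissible and (4) holds. Since $y_k\in\mathcal C$, the triggering condition gives $u\ge-L$. The excess is at least $u-|u|-2/3\ge-3L$.

In a price step, $\|\pi\|_{\Sigma_k}\le\|\pi\|_S\le1$. The total excess is
$$\langle\pi,z\rangle-\tfrac23\|\pi\|_S^2\ge\tfrac13\|\pi\|_S^2,$$
and $\|\pi\|_S=1$ when $\tau<1$.

In a loan step, take $\psi=h(\|PA_k^{1/2}(y_k-\mu_k)\|)/4$, which is convex in $y_k$ and satisfies (4). No price step applies, so $y_k-\mu_k=-\sum_{j\ne k}(y_j-\mu_j)$. Hence
$$\psi\le12\rho\sum_{j\ne k}\big\|PA_k^{1/2}(y_j-\mu_j)\big\|\le\sum_{j\ne k}\theta_j\|y_j-\mu_j\|_{A_j},$$
so the total excess is non-negative. The bound on the charges follows from Lemma 1(b) and $\operatorname{tr}(A_k^{-1}H)=\operatorname{rank}(P)/4$. In particular $\theta_j\le12\rho/L^2$, so the updates are admissible. ∎

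For the data update of job $k$ at time $t$, define
$$\Xi_{k,t}=\mathbb E_U\Big[\bar f(\mu)-f(y_k)+\frac1\eta\langle g-\bar g,\mu-y_k\rangle\Big].$$
Set $\Xi_{k,t}=0$ if the algorithm has given up. These variables are polynomial on every sample path.

Assume that all epochs are accurate. Fix a phase, and stop it after any internal step or time-step. Let $N$ be the number of its epochs, including the $K$ current ones. Let $N_3$ and $N_4$ count those ended by (R3) and (R4), and let $N_\pi$ count the price steps with $\tau<1$.

The squared residuals in a phase total at most $2KD/\eta^2$, so $N_4\le2K$. By Lemmas 8(4) and 9(3), the loans taken in one epoch generate charges of at most $192\rho/L$. Therefore $N_3=O(N/L)$, so restarts caused by loans cannot sustain themselves.

By Theorem 7, an epoch ended by (R1) has total excess at most $D-\rho^2/40$. An epoch ended by (R2) satisfies the same bound after averaging over $U$, because (9) gives $\mathbb E_Ur_J(y_k)\ge40\rho$. For any other epoch the bound is larger by at most $\rho^2$. Thus
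$$\mathbb E_U\sum\Delta\le N\Big(D-\frac{\rho^2}{40}\Big)+(N_3+N_4+K)\rho^2\le-\frac{N\rho^2}{40}+O\Big(\frac{N\rho^2}L\Big)+3K\rho^2.\tag{10}$$

For the reverse direction, Lemma 8(4) shows that an epoch contains at most $192\rho DL$ boundary steps. It also shows that the trace terms of Lemma 5(3) total at most $96DL/\lambda$ per epoch. Therefore
$$\begin{aligned}\mathbb E_U\sum\Delta&\overset{(a)}\ge\eta\sum\Xi_{k,t}+\frac{N_\pi}3-N\Big(576\rho DL^2+\frac{96DL}\lambda\Big)-2K\kappa^2D^2L\\&\overset{(b)}\ge\eta\sum\Xi_{k,t}+\frac{N_\pi}3-O\Big(\frac{N\rho^2}L\Big)-K\rho^2,\end{aligned}\tag{11}$$
where (a) combines Lemmas 5 and 9, with the last term bounding the squared norms of the data gradients, and (b) substitutes the values of $\rho$ and $\lambda$. Since $L$ is large, (10) and (11) give
$$\eta\sum\Xi_{k,t}+\frac{N_\pi}3+\frac{N\rho^2}{50}\le4K\rho^2.\tag{12}$$

We first use (12) to count the internal steps. The sum of the $\Xi_{k,t}$ is polynomial in absolute value, so $N$ and $N_\pi$ are polynomial. By Lemma 8(4), so is the number of boundary and loan steps. A price step with $\tau=1$ achieves $\sum_k\mu_k=\mathbf 1$. It is therefore followed by a restart, a step of another type, or a sample. The total number of internal steps is polynomial, and hence below $e^L$. So the algorithm does not give up when all epochs are accurate.

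We next use (12) to bound the regret. Reaching the phase with $\eta=2^{-j}$, $j\ge1$, requires $V_n\ge KD\,4^{j-1}$. Summing (12) over phases gives, on the event of Theorem 6,
$$\sum_{t,k}\Xi_{k,t}\le4K\rho^2\Big(1+4\sqrt{V_n/(KD)}\Big).$$
By Lemma 5(1), at every time the algorithm samples, $\mathbb E_t\Xi_{k,t}$ is negligibly far from $\mathbb E_U\beta_{k,t}(y_k)-\mathbb E_tX_{k,t}$. The failure event of Theorem 6 has probability at most $\delta$ and all summands are polynomial, so it also contributes negligibly. Taking expectations and using Jensen's inequality,
$$R_n\le2+4K\rho^2+16\rho^2\sqrt{K\,\mathbb EV_n/D}.$$
Since $\rho^2=4D^5L^{12}$, this is (2).

For (3) we may assume $R_n\ge0$. Substitute each bound in (1) into (2). The first gives the bound in terms of $G^*$ directly. The second gives the bound in terms of $F^*$ after applying $c\sqrt{2R_n}\le R_n/2+c^2$ with $c=CL^{12}D^{9/2}\sqrt K$ and enlarging $C$. ∎

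## 7 FEASIBLE EXPLORATION

It remains to prove Lemma 1. Most jobs can be explored by conditioning independent Gaussians to sum to zero. Fewer than $2D$ jobs need separate treatment, however large $K$ is.

*Proof of Lemma 1.* Let $S=\sum_j\Sigma_j$, and call job $k$ *heavy* if $\operatorname{tr}(S^{-1}\Sigma_k)>1/2$. These traces sum to $D$, so fewer than $2D$ jobs are heavy. For a heavy job $k$, put $B_j=\Sigma_k^{-1/2}\Sigma_j^{1/2}$ and consider the compact convex set of matrices
$$\mathcal K_k=\Big\{\sum_{j\ne k}B_jT_j:\ \|T_j\|\le\alpha\text{ for all }j\Big\}.$$

Suppose $I\notin\mathcal K_k$ for some heavy $k$. By separation there is a matrix $W$ with
$$\operatorname{tr}W>\alpha\sum_{j\ne k}\|WB_j\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. Write its singular value decomposition as $W=\sum_is_iu_iv_i^\top$ with $s_1\ge\dots\ge s_D$, and let $p$ maximise $ps_p$. Then
$$\operatorname{tr}W\le\sum_is_i\le(1+\log D)\,ps_p .$$
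Let $P=\sum_{i\le p}v_iv_i^\top$. Since $s_p\|Px\|\le\|Wx\|$ for every $x$,
$$\sum_{j\ne k}\|PB_j\|\le\frac1{s_p}\sum_{j\ne k}\|WB_j\|_*\le\frac{(1+\log D)\,p}\alpha .$$
This gives (b).

Otherwise each heavy $k$ has matrices $T_j$ with $\|T_j\|\le\alpha$ and $\Sigma_k^{1/2}=\sum_{j\ne k}\Sigma_j^{1/2}T_j$. For a standard Gaussian vector $\zeta$, define
$$\xi^{(k)}_k=\Sigma_k^{1/2}\zeta/\alpha,\qquad\xi^{(k)}_j=-\Sigma_j^{1/2}T_j\zeta/\alpha\quad(j\ne k).$$
These vectors sum to zero. Component $j$ has covariance at most $\Sigma_j$, and component $k$ has covariance $\Sigma_k/\alpha^2$.

Next take independent $\zeta_j\sim\mathcal N(0,\Sigma_j)$ and let $\xi_j^{(0)}=\zeta_j-\Sigma_jS^{-1}\sum_i\zeta_i$. These also sum to zero. The covariance of $\xi_j^{(0)}$ is $\Sigma_j-\Sigma_jS^{-1}\Sigma_j$. It is at most $\Sigma_j$, and at least $\Sigma_j/2$ if $j$ is not heavy. Drawing all these constructions independently, the vector
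$$\xi=\frac{\xi^{(0)}}{\sqrt2}+\frac1{2\sqrt D}\sum_{k\text{ heavy}}\xi^{(k)}$$
satisfies (a), because $\kappa^2=4D\alpha^2$.

Minimising $\max_j\|T_j\|$ subject to $\sum_{j\neq k}B_jT_j=I$ is a semidefinite program with dual variable $W$. A primal–dual pair within a factor of two yields either suitable $T_j$ or the separating inequality with $\alpha/2$ in place of $\alpha$. This suffices, since $2(1+\log D)\le L$. ∎

## 8 MINIMAX LOWER BOUNDS

The dependence of Theorem 3 on $K$, $G^*$ and $F^*$ cannot be improved, even for stationary non-decreasing curves and independent outcomes. The proof is a standard hypercube argument. A similar pairing of jobs is used by Bachoc et al. (2025).

**Theorem 10.** *Let $K$ be even and $2KD^2\le m\le nK/2$. For every algorithm there is such a problem with $G^*\le m$ and $R_n\ge D\sqrt{Km}/46$. The same holds with $F^*\le m$ in place of $G^*\le m$.*

*Proof.* Let $p=m/(2nK)\le1/4$ and $\gamma=\sqrt{p/n}/12$, so that $2\gamma D\le p$. Split the jobs into pairs. For each pair and each resource $d$, independently declare a uniformly chosen member of the pair *good* for $d$. Let
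$$\beta_k(x)=b+2\gamma\sum_{d:\ k\text{ good for }d}\min\{1,Kx_d/2\}.$$
Taking $b=p$ gives $G^*\le m$, and taking $b=1-2p$ gives $F^*\le m$. In both cases every success probability $q$ satisfies $q(1-q)\ge p/2$.

Let $z_{k,d}\in[0,1]$ be the time average of $\min\{1,K(M_{k,t})_d/2\}$. The budget gives $\sum_kz_{k,d}\le K/2$.

Exchanging the good member for one pair and one resource changes two success probabilities by at most $2\gamma$. Bounding the Bernoulli relative entropy by the chi-squared distance, the two laws of the interaction have relative entropy at most $16n\gamma^2/p=1/9$. By Pinsker's inequality their total variation distance is below $1/4$.

Hence, averaged over the choice of problem, the mean of $z_{k,d}$ for the good member exceeds that for its partner by at most $1/4$. For each $d$,
$$\mathbb E\sum_{k\text{ good for }d}z_{k,d}\le\frac12\Big(\frac K2+\frac K8\Big)=\frac{5K}{16}.$$
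The optimal allocation makes this sum $K/2$. The average regret is therefore at least
$$2\gamma nD\cdot\frac{3K}{16}=\frac{DK\sqrt{np}}{32}\ge \frac{D\sqrt{Km}}{46}.\qquad∎$$

An additive term linear in $K$ is also necessary. Take the linear cut-off model with $D=1$, and give each pair the cut-offs $1/(2K)$ and $3/(2K)$ in random order. Then $F^*=0$, but the first time-step alone has at least $\frac12\sum_k(1-2KM_{k,1}/3)\ge K/6$ expected failures.

The linear model has a second source of poly-logarithmic regret, namely gaps between the cut-offs. For example, the algorithm of Lattimore et al. (2014) has regret $O(\log^2n)$ when $\nu=(2,4)$. No algorithm with near-optimal regret over concave curves can do this.

**Proposition 11.** *Let $D=1$ and $K=2$. Suppose an algorithm has regret at most $B$ on every stationary problem with non-decreasing concave curves. Then its regret $R$ on $\beta_1(x)=x/2$, $\beta_2(x)=x/4$ satisfies $R+1\ge n/(350B)$.*

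*Proof.* Let $\gamma=1/(4R+4)$. Form a second problem by replacing $\beta_1$ with $\tilde\beta_1(x)=\frac12\min\{1,x/(1-\gamma)\}$, and call its regret $\tilde R$. Outcomes are independent in both problems. Let $T=\sum_t(1-M_{1,t})$.

In the first problem the sum of instantaneous regrets is at least $T/4$. In the second, the optimal reward per time-step is $1/2+\gamma/4$, so this sum is at least $\max\{0,n\gamma-T\}/4$.

The difference $\tilde\beta_1(x)-\beta_1(x)$ is non-negative and is at most both $\gamma\tilde\beta_1(x)$ and $(1-x)/2$. By the chi-squared bound, one observation at $x$ has relative entropy at most $\gamma(1-x)$. The relative entropy of the first interaction with respect to the second is therefore at most $\gamma\,\mathbb ET\le4\gamma R\le1$.

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\tilde{\mathbb P}(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\tilde{\mathbb P})}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With $E=\{T\ge n\gamma/2\}$ it gives
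$$2B\ge R+\tilde R\ge \frac{n\gamma}{16e}=\frac n{64e(R+1)}.\qquad∎$$

## 9 CONCLUSIONS

Fast learning in resource-laden problems needs neither a parametric model nor stationarity, and it holds for several resources under hard budgets. For any fixed number of resources, the minimax regret over concave curves is $\sqrt{K\min\{G^*,F^*\}}+K$ up to logarithmic factors.

The dependence on $D$ is not settled. The exponent in the leading term lies between $1$ and $9/2$, and Remark 4 shows that a factor of $D^3$ in our bound comes from enforcing the budget exactly. We do not know whether any of that factor is necessary. The constants and logarithmic factors are far too large for practical use, and the specialised algorithms remain preferable when the linear model is known to hold. High-probability bounds and an algorithm that does not need the horizon are also left open.

## A TECHNICAL INEQUALITIES

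**Lemma 12.** *Let $\xi\sim\mathcal N(0,\Gamma)$ and $\varphi\ge0$. Suppose the means of $\varphi$ under all Gaussians with covariance at least $\Gamma$ are positive, finite and within a factor $e^L$ of each other. Then*
$$\mathbb E\varphi(z+\xi)\le3\,\mathbb E\varphi(\mu+\xi)\quad\text{and}\quad\mathbb E\varphi(\mu+s\xi)\le3\,\mathbb E\varphi(\mu+\xi)$$
*for all $\mu,z$ with $\|z-\mu\|_{\Gamma^{-1}}\le24/L$ and all $s\in[1,1/(1-\lambda)]$.*

*Proof.* Let $p$ be the density of $\mu+\xi$, and let $p'$ be the density of $z+\xi$ or $\mu+s\xi$. In both cases $(p')^Lp^{1-L}=m\,p''$, where $m$ is a constant and $p''$ is a Gaussian density with covariance at least $\Gamma$.

In the first case the covariance is $\Gamma$ and
$$m=\exp\big(L(L-1)\|z-\mu\|^2_{\Gamma^{-1}}/2\big)\le e^{288}.$$
In the second it is $\Gamma/(1-L(1-s^{-2}))$, and
$$m\le(1-2L\lambda)^{-D/2}\le e^{2L\lambda D}.$$
So $m^{1/L}\le1.1$ in both cases. By Hölder's inequality,
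$$\int\varphi p'\le\Big(\int\varphi p\Big)^{1-1/L}\Big(m\int\varphi p''\Big)^{1/L}\le1.1e\int\varphi p\le3\int\varphi p.\qquad∎$$

## B TABLE OF NOTATION

| Symbol | Meaning |
|---|---|
| $K,\ D,\ n$ | numbers of jobs, resources and time-steps |
| $G^*,\ F^*$ | completions and failures of the best fixed allocation |
| $V_n$ | number of switches in the outcomes |
| $\mu,\ A,\ Q$ | state of an agent, with $\Sigma=A^{-1}$ |
| $g,\ H,\ \theta$ | gradient, curvature and charge of an update |
| $\bar H,\ \psi$ | companion of an update |
| $\Delta_i$ | excess of an update |
| $\Gamma_k$ | covariance of the perturbation of job $k$ |
| $\kappa$ | loss of exploration scale due to the budget |
| $\rho,\ \lambda,\ \eta$ | restart radius, smoothing weight and learning rate |
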